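# Primal-Dual Fixed-Point Langevin Algorithms with Any Number of Inner Steps: Sharp Error Bounds for Non-smooth Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posteriors with lasso or total variation priors have the form $\pi\propto\exp(-f(x)-g(Bx))$ with $g$ non-smooth. The ULA-PDFP sampler of Cai, Li and Zhang replaces the costly proximity operator of this potential by $K$ primal-dual steps. Their error bound concerns a smoothed target and needs $K\to\infty$. It also assumes that $f$ is strongly convex and $BB^T$ is invertible. We prove a bound for the true target that holds for every $K\ge1$ and needs neither assumption. For the priors above, the Kullback–Leibler bias at step size $\delta$ is $\tilde O(d\delta^{3/2})$. In the strongly convex case, $\tilde O(d^{2/3}\varepsilon^{-4/3})$ iterations with one inner step each therefore reach total variation error $\varepsilon$. A lower bound shows that both exponents are optimal for this algorithm in Kullback–Leibler divergence, and in total variation when $\varepsilon\ge1/d$.

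## 1. Introduction

Quantifying uncertainty in a Bayesian inverse problem requires samples from the posterior. In imaging, the posterior often has the form $\pi\propto e^{-U}$ on $\mathbb R^d$, with $U(x)=f(x)+g(Bx)$, a smooth data term $f$ and a non-smooth prior $g\circ B$. Proximal Langevin algorithms [9, 17] handle the prior through a proximity operator, which for total variation must itself be computed iteratively.

Cai, Li and Zhang [3] proposed to stop this computation after $K$ steps of the primal-dual fixed point (PDFP) method [4]. Their main theorem bounds the total variation (TV) distance between the $N$-th iterate and the Moreau approximation $\pi_\rho$ of $\pi$. It has three limitations.

- It assumes strong convexity and $BB^T\succ0$. The latter fails for the discrete gradient of an image.
- It contains terms in $\eta^K$, where $\eta$ is the contraction factor of PDFP. It therefore does not explain the good performance of $K=1$ observed in [3].
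- It contains a term of order $(Nd)^{1/2}\delta/\rho$. Even for a standard Gaussian, $\pi_\rho$ is $\varepsilon$-close to $\pi$ only if $\rho\lesssim\varepsilon/\sqrt d$. So the bound gives at best $N\approx d^2\varepsilon^{-4}$ for the true target.

Better rates are known for other unadjusted schemes. We quote them for strongly convex $f$ and priors whose squared Lipschitz constant is of order $d$, as for lasso and total variation. The analyses in [8, 13] give a bias of order $d\delta$, in squared Wasserstein distance or in Kullback–Leibler (KL) divergence for averaged iterates, and hence at best $d\varepsilon^{-2}$ iterations. Proximal points computed to a prescribed tolerance are treated in [10], and a different primal-dual scheme in [2]. For the Moreau–Yosida algorithm with an exact proximity operator, Xin and Zhang obtain $W_2$-error $\varepsilon$ in $\tilde O(d^{4/3}\varepsilon^{-4/3})$ iterations [21] and in $\tilde O(d^2\varepsilon^{-1})$ iterations [22].

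Samplers with a rejection step can have polylogarithmic dependence on $\varepsilon$. The cost in [11] grows with the squared Lipschitz constant, so it is linear in $d$ here. The $\tilde O(\sqrt d)$ bound of [15] needs an oracle that samples Gaussian tilts of $e^{-g(Bx)}$. See [23] for high-accuracy sampling without such an oracle.

We show that ULA-PDFP, with any $K\ge1$, needs only $\tilde O(d^{2/3}\varepsilon^{-4/3})$ iterations for these priors. The guarantee is for the last iterate and holds simultaneously in $\sqrt{\mathrm{KL}}$, TV and $W_2$. To our knowledge it is the first bound sublinear in $d$ for an unadjusted Langevin algorithm on these posteriors. In $W_2$ it improves on [21] for all $\varepsilon$, and on [22] unless $\varepsilon\lesssim d^{-4}$. We also prove a matching lower bound in KL and, for $\varepsilon\ge1/d$, in TV. The step size $d^{-2/3}$ appeared earlier in the optimal scaling of Metropolis-adjusted algorithms for products of Laplace laws [7].

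The proof has two ingredients. The first is a deterministic inequality: the $K$-step update is a contraction up to a small defect, uniformly in $K$. The second is a coupling of the algorithm with the stationary proximal sampler of Lee, Shen and Tian [14], which takes the place of the Langevin diffusion.

Several ideas come from earlier work. Splitting local errors into telescoping and martingale parts follows Pedrotti and Whalley [16]. Averaging the curvature of the prior under the target follows Xin and Zhang [20, 21], and [21] is the closest earlier analysis. Turning a coupling into a KL bound by gradual shifts is the shifted composition method of Altschuler and Chewi [1].

Section 2 gives the setting and the tools, and Section 3 describes the algorithm. Section 4 develops the error analysis, ending with Theorem 4.5 and its complexity bound. Section 5 treats two examples, one of which gives the lower bound. Section 6 concludes, and the longer proofs are in Appendix A.

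## 2. Sampling from non-smooth distributions

### 2.1. Definitions and propositions

We write $|\cdot|$ for the Euclidean norm and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors. Our assumptions are the following.

- **(A1)** $f$ is $m$-strongly convex with $m\ge0$, $\nabla f$ is $L$-Lipschitz with $L>0$, and $e^{-U}$ is integrable.
- **(A2)** $g(y)=\sum_{j=1}^Jg_j(y_j)$, where each block $y_j$ has dimension at most $q$ and each $g_j$ is convex and $G$-Lipschitz, $G>0$.
- **(A3)** The corresponding row blocks $B_j$ of $B$ satisfy $B_jB_j^T\succeq\beta I$ for some $\beta>0$.

The hypotheses of [3] are the special case $J=1$, $m>0$, since the boundedness of the dual proximity operator assumed there means that $g$ is Lipschitz. For scalar blocks, (A3) only says that $B$ has no zero row. Define
$$\Lambda=\max_j\sum_i\|B_jB_i^T\|,\qquad \Gamma=G\sqrt{\Lambda J}.$$
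Then $\max_j|(BB^Tv)_j|\le\Lambda\max_j|v_j|$. Hence $\beta\le\|B\|^2\le\Lambda$, and $|B^Tv|\le\Gamma$ whenever all $|v_j|\le G$.

Let $u_j(y)$ be the element of $\partial g_j(y)$ of least norm, and put
$$F(x)=\nabla f(x)+\sum_jB_j^Tu_j(B_jx).$$
Then $F=\nabla U$ almost everywhere. Since $U$ grows at least linearly and $F$ at most linearly, the moments and integrations by parts used below are justified. We measure the curvature of $g_j$ by
$$\omega_j(y,r)=\sup_{|s|\le r}\big\{g_j(y+s)-g_j(y)-\langle u_j(y),s\rangle\big\}\in[0,2Gr].$$

**Lemma 2.1.** *(a) If $v\in\partial g_j(z)$ and $|s|\le r$, then $\langle v-u_j(y),z-y+s\rangle\ge-\omega_j(y,r)$.*

*(b) For all $y$ and $s$, $\ |s|\,|u_j(y+s)-u_j(y)|\le\omega_j(y,2|s|)$.*

*Proof.* For (a), add the inequalities $\langle v,z-y+s\rangle\ge g_j(z)-g_j(y-s)$ and $-\langle u_j(y),z-y\rangle\ge g_j(y)-g_j(z)$, and subtract $\langle u_j(y),s\rangle$. For (b), the function inside the supremum is convex and nonnegative, with subgradient $u_j(y+s)-u_j(y)$ at $s$. Move from $s$ a distance $|s|$ in the direction of this subgradient. ∎

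We use two known results.

**Lemma 2.2.** *(a) (Gross [12], Talagrand [18].) If $p$ is a positive, locally Lipschitz probability density with finite second moment and $\phi=\mathcal N(a,\delta I)$, then*
$$W_2^2(p,\phi)\le2\delta\,\mathrm{KL}(p\|\phi)\le\delta^2\,\mathbb E_p|\nabla\log(p/\phi)|^2.$$

*(b) (See [6].) If $p$ is a log-concave density on $\mathbb R^d$, then $\mathrm{Var}_p(\log p)\le d$.*

### 2.2. The proximal sampler

Fix $\delta>0$ and $c\in[\frac12,1]$. Put $h=c\delta$ and $\hat\pi\propto e^{-cU}$. The main case is $c=1$, where $\hat\pi=\pi$. Define
$$\hat\pi_y(x)\propto\exp\Big(-cU(x)-\frac{|x-y|^2}{2\delta}\Big),\qquad \bar F(y)=\mathbb E_{\hat\pi_y}F.$$
The proximal sampler [5, 14] draws $Y_n\sim\mathcal N(X_n,\delta I)$ and then $X_{n+1}\sim\hat\pi_{Y_n}$. We use it only in the analysis, always with $X_0\sim\hat\pi$.

Given $Y_n$, the variables $X_n$ and $X_{n+1}$ are independent with law $\hat\pi_{Y_n}$. So the chain is stationary, and its transition operator $S$ is self-adjoint on $L^2(\hat\pi)$ with $0\preceq S\preceq I$. Set
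$$V=\langle F,(I-S)F\rangle_{L^2(\hat\pi)}=\mathbb E|F(X_0)-\bar F(Y_0)|^2=\mathbb E|F(X_1)-\bar F(Y_0)|^2.\tag{2.1}$$

Integration by parts shows that $\hat\pi_y$ has mean $y-h\bar F(y)$. For $b\in\mathbb R^d$ and $\phi=\mathcal N(y-hb,\delta I)$ we have $\nabla\log(\hat\pi_y/\phi)=-c(F-b)$. Lemma 2.2(a) therefore gives
$$W_2^2(\hat\pi_y,\phi)\le2\delta\,\mathrm{KL}(\hat\pi_y\|\phi)\le h^2\,\mathbb E_{\hat\pi_y}|F-b|^2.\tag{2.2}$$

## 3. The K-step PDFP-based Langevin algorithm

Given $\theta=\theta_n$, ULA-PDFP [3] starts from $x_0=\theta$ and a dual vector $v_0$. For $k=0,\dots,K-1$ it computes
$$\begin{aligned}
y_{k+1}&=x_k-\gamma\big(\nabla f(x_k)+(x_k-\theta)/\rho\big)-\gamma B^Tv_k,\\
v_{k+1}&=\operatorname{prox}_{\frac\lambda\gamma g^*}\big(\tfrac\lambda\gamma By_{k+1}+v_k\big),\\
x_{k+1}&=x_k-\gamma\big(\nabla f(x_k)+(x_k-\theta)/\rho\big)-\gamma B^Tv_{k+1}.
\end{aligned}\tag{3.1}$$
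With independent $\xi_n\sim\mathcal N(0,I)$, the next sample is
$$\theta_{n+1}=T_n+\sqrt{2\delta}\,\xi_n,\qquad T_n=\Big(1-\frac\delta\rho\Big)\theta_n+\frac\delta\rho x_K.\tag{3.2}$$

In [3], $v_0=0$. We allow $v_0$ to be any Borel function of $\theta_0,\dots,\theta_n$ whose blocks have norm at most $G$, so that $T_n=T_n(\theta_0,\dots,\theta_n)$. This also covers reusing the last dual vector of the previous iteration. We assume throughout that
$$0<\delta\le\rho\le\frac1{20L},\qquad0<\gamma\le\rho,\qquad\lambda>0,\qquad c:=1-\Big(1-\frac\gamma\rho\Big)^K\ge\frac12.\tag{3.3}$$
This fixes the constant $c$ of Section 2.2. The choice $\gamma=\rho$ is admissible in [3] and gives $c=1$ for every $K$.

**Lemma 3.1.** *Let $b_i=\nabla f(x_i)+B^Tv_{i+1}$ and $a_{k,i}=\frac\gamma\rho(1-\frac\gamma\rho)^{k-1-i}\ge0$. Then*
$$x_k=\theta-\rho\sum_{i<k}a_{k,i}b_i,\qquad\sum_{i<k}a_{k,i}=1-\Big(1-\frac\gamma\rho\Big)^k.$$
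*Moreover $v_{k+1}\in\partial g(z_k)$, where*
$$z_k=Bx_{k+1}+\frac\gamma\lambda(I-\lambda BB^T)(v_k-v_{k+1}).$$
*In particular, every block of every $v_k$ has norm at most $G$.*

*Proof.* The last line of (3.1) reads $x_{k+1}-\theta=(1-\gamma/\rho)(x_k-\theta)-\gamma b_k$, which gives the first claim. The second line says that $By_{k+1}+\frac\gamma\lambda(v_k-v_{k+1})\in\partial g^*(v_{k+1})$. This vector equals $z_k$, because $y_{k+1}=x_{k+1}-\gamma B^T(v_k-v_{k+1})$. ∎

## 4. Convergence results

We assume (A1)–(A3) and (3.3), and define
$$H=\frac G\lambda+\Lambda G+\sqrt{\Lambda L},\qquad\kappa=\frac{q^{5/2}\sqrt\Lambda\,GH^2}\beta,\qquad\mathcal E=L^2d\rho^2+\kappa J\rho^{3/2}.$$
None of these quantities depends on $K$.

The analysis never compares $x_K$ with the exact proximal point. It uses only that each dual iterate is an exact subgradient at a nearby point. This is enough to compare the update with a subgradient step.

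**Lemma 4.1.** *Let $T$ be the mean in (3.2), computed from $\theta$ and any admissible $v_0$. For all $x,w\in\mathbb R^d$,*
$$\big|T-\big(x+hw-hF(x)\big)\big|^2\le e^{-m\delta/4}\,|\theta-(x+hw)|^2+2\delta R(x,w),$$
*where*
$$R(x,w)=6L\rho^2\big[(|\nabla f(x)|+\Gamma)^2+|w|^2\big]+\sum_j\omega_j(B_jx,r_j)$$
*and $r_j=\rho\big(|B_j\nabla f(x)|+|B_jw|+7H\big)$.*

*Proof.* See Appendix A.1. ∎

The defect $R$ does not involve $\theta$, so we need estimates only under the target. The next lemma gives them block by block.

**Lemma 4.2.** *Let $X\sim\hat\pi$.*

*(a) $\mathbb E|\nabla f(X)|^2\le4Ld+\Gamma^2$.*

*(b) For every unit vector $e$, both $\langle e,B_j\nabla f(X)\rangle$ and $\langle e,B_jF(X)\rangle$ have $L^3$-norm at most $CH$. Hence $|B_j\nabla f(X)|$ and $|B_jF(X)|$ have $L^3$-norm at most $C\sqrt qH$.*

*(c) $\mathbb E\,\omega_j(B_jX,r)\le Ar^2$ for all $r>0$, where $A=Cq^2GH/\beta$.*

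*Proof.* See Appendix A.2. ∎

**Lemma 4.3.** *We have $\delta V\le C\mathcal E$.*

*Proof.* Since $\bar F(Y_0)=\mathbb E[F(X_0)\mid Y_0]$, we have $V\le\mathbb E|F(X_0)-F(Y_0)|^2$. Write $Y_0=X_0+\sqrt\delta\,\xi$ with $\xi$ independent of $X_0$. Then
$$V\le2L^2d\delta+2\Lambda\sum_j2G\,\mathbb E|u_j(B_jY_0)-u_j(B_jX_0)|.\tag{4.1}$$
Condition on $\xi$ and apply Lemmas 2.1(b) and 4.2(c). Each expectation in the sum is at most $4A\sqrt\delta\,\mathbb E|B_j\xi|\le4A\sqrt{q\Lambda\delta}$. The claim follows from $\Lambda G\le H$ and $\delta\le\rho$. ∎

After a small correction that vanishes at the final time, the proximal sampler is a subgradient Langevin recursion with a martingale error.

**Lemma 4.4.** *Fix $N\ge1$ and a coupling $(\theta_0,X_0)$ with $X_0\sim\hat\pi$. One can construct the proximal sampler as a Markov chain in a filtration $(\mathcal F_n)$ with $\mathcal F_0=\sigma(\theta_0,X_0)$ so that the following holds. Put*
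$$M_n=\mathbb E[F(X_N)\mid\mathcal F_n],\qquad w_n=F(X_n)-M_n,\qquad Z_n=X_n+hw_n.$$
*Then $Z_N=X_N$, and for $n<N$,*
$$Z_{n+1}=Z_n-hF(X_n)+\sqrt{2\delta}\,\xi_n+\chi_n.\tag{4.2}$$
*Here $\xi_n$ and $\chi_n$ are $\mathcal F_{n+1}$-measurable, $\xi_n\sim\mathcal N(0,I)$ is independent of $\mathcal F_n$, and $\mathbb E[\chi_n\mid\mathcal F_n]=0$. Furthermore,*
$$\mathbb E|M_{n+1}-M_n|^2\le2V,\qquad\mathbb E|w_0|^2\le2NV,\qquad\mathbb E|\chi_n|^2\le12\delta^2V,\qquad\mathbb ER(X_n,w_n)\le C\mathcal E.$$

*Proof.* See Appendix A.3. ∎

We can now state the main result.

**Theorem 4.5.** *Assume (A1)–(A3) and (3.3), with any $K\ge1$. Let $\theta_0$ have a law $\nu$ with finite second moment, and let $\mu_N$ be the law of $\theta_N$. Put*
$$W=W_2(\nu,\hat\pi),\qquad\ell=1+\log\min\Big\{N,\,1+\frac8{m\delta}\Big\},$$
*with $\ell=1+\log N$ if $m=0$. Then, for every $N\ge1$,*
$$\mathrm{KL}(\hat\pi\|\mu_N)\le\frac{e^{-mN\delta/8}\,W^2}{N\delta}+C\ell\,\big(L^2d\rho^2+\kappa J\rho^{3/2}\big),\tag{4.3}$$
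$$\|\mu_N-\pi\|_{\rm TV}\le\sqrt{\tfrac12\mathrm{KL}(\hat\pi\|\mu_N)}+\sqrt d\,\Big(1-\frac\gamma\rho\Big)^K.\tag{4.4}$$
*If $m>0$, then also*
$$W_2^2(\mu_N,\hat\pi)\le2e^{-mN\delta/4}W^2+C\mathcal E/m.\tag{4.5}$$
*For $\gamma=\rho$ we have $\hat\pi=\pi$, and the last term of (4.4) is zero.*

*Proof.* See Appendix A.4. ∎

The number of inner steps thus enters only through the inverse temperature $c$, which does not depend on $B$. For $\gamma=1/(L+1/\rho)$, the value that minimizes $\eta$ in [3], the last term of (4.4) is at most $L\rho\sqrt d\le\sqrt{\mathcal E}$ already for $K=1$.

**Corollary 4.6.** *Let $\gamma=\rho=\delta$, $K\ge1$ and $\varepsilon\in(0,1]$, and put*
$$Q=\frac{L\sqrt d}\varepsilon+\frac{(\kappa J)^{2/3}}{\varepsilon^{4/3}}.$$
*For a suitable $\delta$, we have $\mathrm{KL}(\pi\|\mu_N)\le\varepsilon^2$ and $\|\mu_N-\pi\|_{\rm TV}\le\varepsilon$ with*
$$N=\tilde O(Q/m)\quad\text{if }m>0,\qquad N=\tilde O(1+QW^2/\varepsilon^2)\quad\text{if }m=0.$$
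*If $m>0$, we also have $\sqrt m\,W_2(\mu_N,\pi)\le\varepsilon$.*

*Proof.* Take $\delta$ equal to $1/Q$ divided by a sufficiently large logarithmic factor. Then (3.3) holds and $C\ell\mathcal E\le\varepsilon^2/2$. If $m>0$, take $N=\lceil\frac8{m\delta}\log(e+4mW^2/\varepsilon^2)\rceil$. If $m=0$, take $N=1+\lceil2W^2/(\delta\varepsilon^2)\rceil$. ∎

For the initial law $\mathcal N(x^*,\rho I)$ of [3], where $x^*$ minimizes $U$ and $m>0$, we have $W^2\le\rho d+d/m$. Indeed, $d=\mathbb E_\pi\langle F(X),X-x^*\rangle\ge m\,\mathbb E_\pi|X-x^*|^2$.

**Remark.** Convergence for every $K$ holds even without (A3), for any $B\ne0$. That assumption is used only in Lemma 4.2(c) and in the resulting bounds on $V$ and $\mathbb ER$. Without it, use $|u_j|\le G$ in (4.1), and use $\omega_j(y,r)\le2Gr$ and $L\rho^2\Gamma^2\le GHJ\rho$ in Appendix A.3. Theorem 4.5 then holds with $\kappa J\rho^{3/2}$ replaced by $\sqrt q\,GHJ\rho$.

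## 5. Examples

### 5.1. Image reconstruction with a total variation prior

Consider the deblurring and tomography models of [3]. There $f(x)=|y-\mathcal Ax|^2/(2\sigma^2)$, the matrix $B$ takes differences of neighbouring pixels, and $G$ is the regularization weight. The blocks are single differences for anisotropic total variation. For isotropic total variation they consist of the (at most two) forward differences at a pixel.

Each $B_jB_j^T$ is then either $(2)$ or $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and each row of $BB^T$ has absolute sum at most $8$. Hence
$$q\le2,\qquad J\le2d,\qquad\beta=1,\qquad\Lambda\le16,$$
although $BB^T$ is singular. With $\lambda=1/8$ we get $\kappa\le CG(G^2+L)$. If $m>0$, Corollary 4.6 gives
$$N=\tilde O\left(\frac{L\sqrt d}{m\varepsilon}+\frac{(G^3+GL)^{2/3}\,d^{2/3}}{m\,\varepsilon^{4/3}}\right).$$
For $K=1$, an iteration costs one gradient of $f$, one blockwise projection and a few products with $B$ and $B^T$. If $\mathcal A$ has a kernel, the case $m=0$ applies whenever the posterior is proper.

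### 5.2. The $\ell_1$ prior and a lower bound

Let $f(x)=|x|^2/2$, $B=I$, $g=\|\cdot\|_1$ and $\lambda=1$. Then $J=d$ and $\kappa$ is an absolute constant. For $\gamma=\rho=\delta$, the bias in (4.3) is $O(d\delta^{3/2}\log(1/\delta))$. The last Gaussian increment alone forces a bias of nearly this size, whatever drift is used.

**Theorem 5.1.** *Let $\pi$ be this target and let $0<\delta\le1/20$. For every probability measure of the form $\mu=\mu'*\mathcal N(0,2\delta I)$,*
$$\mathrm{KL}(\pi\|\mu)\ge\frac{d\,\delta^{3/2}}{1200\log^2(1/\delta)},\qquad\|\mu-\pi\|_{\rm TV}\ge\frac1C\min\Big\{1,\frac{d\delta}{\log(1/\delta)},\frac{\sqrt d\,\delta^{3/4}}{\log(1/\delta)}\Big\}.$$

*Proof.* See Appendix A.5. ∎

**Corollary 5.2.** *Run ULA-PDFP on this target with $\delta\le\gamma=\rho\le1/20$, any $K$, and $\nu=\mathcal N(0,\rho I)$. Let $\varepsilon$ be below a small absolute constant. Suppose either that $\mathrm{KL}(\pi\|\mu_N)\le\varepsilon^2$, or that $\|\mu_N-\pi\|_{\rm TV}\le\varepsilon$ and $\varepsilon\ge1/d$. Then*
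$$N\ge\frac{d^{2/3}\varepsilon^{-4/3}}{C\log^{4/3}(d/\varepsilon)}.$$

*Proof.* Here $x_{k+1}$ is obtained by soft thresholding $\theta-\rho x_k$ at level $\rho$. By induction, each coordinate of $x_k$, and hence of $T_n$, lies between $0$ and the same coordinate of $\theta$. So the first coordinate of $\theta_N$ has second moment at most $\rho+2N\delta$.

If $N\delta\le1/40$, this coordinate has modulus at least $1$ with probability at most $0.1$. Under $\pi$ that probability is $\mathbb P(\zeta>2)/\mathbb P(\zeta>1)>0.14$, where $\zeta\sim\mathcal N(0,1)$. Both hypotheses imply $\|\mu_N-\pi\|_{\rm TV}\le\varepsilon$, so we must have $N>1/(40\delta)$.

If $1/\delta\ge d/\varepsilon^2$, we are done. Otherwise $\log(1/\delta)\le2\log(d/\varepsilon)$, and Theorem 5.1 gives the required lower bound on $1/\delta$. In the TV case we also use that $d/\varepsilon\ge d^{2/3}\varepsilon^{-4/3}$ for $\varepsilon\ge1/d$. ∎

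## 6. Conclusion

With $\gamma=\rho$, one PDFP step per iteration is enough to sample the true non-smooth posterior to any accuracy, and no rank condition on $B$ is needed. For strongly convex $f$ and priors built from $O(d)$ small non-degenerate blocks with bounded overlap, $\tilde O(d^{2/3}\varepsilon^{-4/3})$ iterations suffice. No number of inner steps improves these exponents in KL, or in TV for $\varepsilon\ge1/d$. We do not claim optimality in $W_2$, in TV for $\varepsilon<1/d$, or when $m=0$.

## Appendix A. Proofs

### A.1. Lemma 4.1

Put $\Delta=\theta-x-hw$. By Lemma 3.1, $T=\theta-h\sum_{k<K}(a_{K,k}/c)\,b_k$, and the weights $a_{K,k}/c$ sum to one. The vector to be estimated is therefore a convex combination of the vectors $\Delta-h(b_k-F(x))$.

Fix $k<K$. Write $b_k-F(x)=\varphi_k+B^T\psi$, where
$$\varphi_i=\nabla f(x_i)-\nabla f(x),\qquad\psi_j=(v_{k+1})_j-u_j(B_jx).$$
Since $h\le\rho$, we have $|\Delta-h(b_k-F(x))|^2\le|\Delta|^2-2h(I_1+I_2)$ with
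$$I_1=\langle\varphi_k,\Delta\rangle-\rho|\varphi_k|^2,\qquad I_2=\langle\psi,B\Delta\rangle-\rho|B^T\psi|^2.$$
As $\delta/2\le h\le\delta$, it suffices to prove that $I_1+I_2\ge\frac m4|\Delta|^2-R(x,w)$.

*Size of the inner iterates.* Let $P=|\nabla f(x)|+\Gamma$ and $\Phi=\max_{i<K}|\varphi_i|$. Then $|b_i|\le\Phi+P$, so $|x_i-\theta|\le\rho(\Phi+P)$. It follows that $\Phi\le|\varphi_k|+2L\rho(\Phi+P)$. Hence $\Phi\le2|\varphi_k|+4L\rho P$, and
$$\Phi^2\le8|\varphi_k|^2+32L^2\rho^2P^2.\tag{A.1}$$

*The smooth part.* Averaging strong monotonicity and cocoercivity of $\nabla f$ gives
$$\langle\varphi_k,x_k-x\rangle\ge\frac m2|x_k-x|^2+\frac{|\varphi_k|^2}{2L}.$$
The vector $t=\Delta-(x_k-x)=\theta-x_k-hw$ satisfies $|t|^2\le3\rho^2(\Phi^2+P^2+|w|^2)$. We have $|\Delta-t|^2\ge\frac12|\Delta|^2-|t|^2$ and $\langle\varphi_k,t\rangle\ge-|\varphi_k|^2/(4L)-L|t|^2$. Since $m\le L$,
$$I_1\ge\frac m4|\Delta|^2+\Big(\frac1{4L}-\rho\Big)|\varphi_k|^2-\frac92L\rho^2\big(\Phi^2+P^2+|w|^2\big).\tag{A.2}$$

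*The non-smooth part.* By Lemma 3.1,
$$\theta-x_{k+1}=\rho\big(c'\nabla f(x)+\bar\varphi+B^T\bar v\big),$$
where $c'\in[0,1]$, $|\bar\varphi|\le\Phi$ and all $|\bar v_j|\le G$. Define
$$s=\rho c'B\nabla f(x)-hBw+BB^T\big(\rho\bar v+\gamma(v_k-v_{k+1})-2\rho\psi\big)-\frac\gamma\lambda(v_k-v_{k+1}).$$
The formula for $z_k$ gives $B\Delta=z_k-Bx+s+\rho B\bar\varphi+2\rho BB^T\psi$. Hence
$$I_2=\langle\psi,z_k-Bx+s\rangle+\rho\langle B^T\psi,\bar\varphi\rangle+\rho|B^T\psi|^2.$$
Each block of $s$ satisfies
$$|s_j|\le\rho\big(|B_j\nabla f(x)|+|B_jw|+7\Lambda G+2G/\lambda\big)\le r_j.$$
Applying Lemma 2.1(a) to each block, we obtain
$$I_2\ge-\sum_j\omega_j(B_jx,r_j)-\frac\rho4\Phi^2.\tag{A.3}$$

Now add (A.2) and (A.3). Since $L\rho\le1/20$, the coefficient of $-\Phi^2$ is at most $\rho/2$. By (A.1), $\frac\rho2\Phi^2\le4\rho|\varphi_k|^2+L\rho^2P^2$. The resulting coefficient of $|\varphi_k|^2$ is $\frac1{4L}-5\rho\ge0$, and the remaining error terms sum to at most $R(x,w)$. ∎

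### A.2. Lemma 4.2

(a) Integration by parts gives $c\,\mathbb E\langle\nabla f,F\rangle=\mathbb E\operatorname{div}\nabla f\le Ld$. Since $|F-\nabla f|\le\Gamma$,
$$\mathbb E|\nabla f|^2\le2Ld+\Gamma\,\mathbb E|\nabla f|\le2Ld+\tfrac12\Gamma^2+\tfrac12\mathbb E|\nabla f|^2.$$

(b) Let $a=B_j^Te$. Then $|a|^2\le\Lambda$ and $\sum_i|B_ia|\le\Lambda$. As $L\Lambda\le H^2$ and $G\Lambda\le H$,
$$U(x\mp a/H)\le U(x)\mp\langle\nabla f(x),a\rangle/H+\tfrac32.$$
Translation invariance of Lebesgue measure gives $\mathbb E\exp\big(cU(X)-cU(X\mp a/H)\big)=1$. Therefore
$$\mathbb E\exp\big(\pm c\langle\nabla f(X),a\rangle/H\big)\le e^{3/2},$$
and so $\langle\nabla f(X),a\rangle$ has $L^3$-norm at most $CH$. The same holds for $F$, because $|B_j(F-\nabla f)|\le\Lambda G\le H$. The vector bounds follow from the triangle inequality in $L^{3/2}$, applied to the sum of the squared coordinates.

(c) Put $t=\sqrt q\,r$, and let $e_i$ be the coordinate vectors of the block. The ball of radius $r$ lies in the convex hull of the points $\pm te_i$. On this hull, a nonnegative convex function is at most the sum of its values at these points. Hence
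$$\omega_j(y,r)\le\sum_i\big[g_j(y+te_i)+g_j(y-te_i)-2g_j(y)\big].$$
Fix $i$ and let $a=B_j^T(B_jB_j^T)^{-1}e_i$, so that $B_ja=e_i$. The function $\phi(x)=g_j(B_jx+te_i)-g_j(B_jx)$ satisfies $|\phi|\le Gt$. At $y=B_jX$, the $i$-th bracket equals $\phi(X)-\phi(X-ta)$. Its expectation is
$$\int\phi(x)\big(\hat\pi(x)-\hat\pi(x+ta)\big)\,dx\le Gt^2\int|\langle\nabla\hat\pi,a\rangle|\,dx\le Gt^2\,\mathbb E|\langle F(X),a\rangle|.$$
By (b) and (A3), this is at most $CGt^2H/\beta$. Summing over $i$ proves (c). ∎

### A.3. Lemma 4.4

*Construction.* Draw $\xi_n'\sim\mathcal N(0,I)$ independently of $\mathcal F_n$, and set $Y_n=X_n+\sqrt\delta\,\xi_n'$. Given $(\mathcal F_n,\xi_n')$, draw the pair
$$\big(X_{n+1},\ Y_n-h\bar F(Y_n)+\sqrt\delta\,\xi_n''\big)$$
from a $W_2$-optimal coupling of $\hat\pi_{Y_n}$ and $\mathcal N(Y_n-h\bar F(Y_n),\delta I)$. Optimal couplings of measurable families of marginals can be chosen measurably [19, Corollary 5.22]. Let $\mathcal F_{n+1}$ be generated by $\mathcal F_n$, $\xi_n'$, $\xi_n''$ and $X_{n+1}$.

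The vector $\xi_n''$ is standard Gaussian and independent of $(\mathcal F_n,\xi_n')$. Hence $\xi_n=(\xi_n'+\xi_n'')/\sqrt2$ is standard Gaussian and independent of $\mathcal F_n$.

Let $\zeta_n$ be the first component of the pair minus the second. The two marginals have the same mean, so $\mathbb E[\zeta_n\mid\mathcal F_n]=0$. By (2.1) and (2.2), $\mathbb E|\zeta_n|^2\le h^2V$. Since $X_{n+1}=X_n-h\bar F(Y_n)+\sqrt{2\delta}\,\xi_n+\zeta_n$, identity (4.2) holds with
$$\chi_n=\zeta_n+h\big(F(X_{n+1})-\bar F(Y_n)\big)-h(M_{n+1}-M_n).$$
All three terms have zero mean given $\mathcal F_n$.

*Variance bounds.* We have $M_n=S^{N-n}F(X_n)$. With $k=N-n-1$, the inequality $s^{2k}(1-s^2)\le2(1-s)$ on $[0,1]$ gives
$$\mathbb E|M_{n+1}-M_n|^2=\langle F,S^{2k}(I-S^2)F\rangle_{L^2(\hat\pi)}\le2V.$$
Hence $\mathbb E|\chi_n|^2\le(2+\sqrt2)^2h^2V\le12\delta^2V$. Likewise, $(1-s^N)^2\le N(1-s)$ gives
$$\mathbb E|w_0|^2=\|(I-S^N)F\|^2_{L^2(\hat\pi)}\le NV.$$

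*The defect.* By stationarity and Jensen's inequality, $\mathbb E|w_n|^2\le4\,\mathbb E_{\hat\pi}|F|^2$, and $|B_jw_n|$ has $L^3$-norm at most $C\sqrt qH$. By Lemma 4.2(a), the first term of $R(X_n,w_n)$ has mean at most $C(L^2d\rho^2+L\rho^2\Gamma^2)$. Using $L\rho\le1$ and $\beta\le\Lambda$,
$$L\rho^2\Gamma^2\le J\rho^{3/2}\sqrt L\,\Lambda G^2\le J\rho^{3/2}GH^2/\sqrt\Lambda\le\kappa J\rho^{3/2}.$$

The radii $r_j$ are random, with $\mathbb Er_j^3\le(C\sqrt qH\rho)^3$ by Lemma 4.2(b). For any fixed $r>0$, separating the cases $r_j\le r$ and $r_j>r$ gives
$$\omega_j(B_jX_n,r_j)\le\omega_j(B_jX_n,r)+2Gr_j^3/r^2.$$
Take expectations, apply Lemma 4.2(c) and optimize over $r$:
$$\mathbb E\,\omega_j(B_jX_n,r_j)\le C\sqrt{AG}\,(\sqrt qH\rho)^{3/2}\le Cq^{7/4}GH^2\beta^{-1/2}\rho^{3/2}\le C\kappa\rho^{3/2}.$$
Summing over $j$ completes the proof. ∎

### A.4. Theorem 4.5

Apply Lemma 4.4 to a $W_2$-optimal coupling $(\theta_0,X_0)$. Put $\tau=m\delta/4$ and, for $0\le n<N$,
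$$s_n=\sum_{k=0}^{N-1-n}e^{\tau k},\qquad\alpha_n=\frac1{s_n}.$$
Note that $\alpha_{N-1}=1$.

*Step 1: a shifted process.* Set $\tilde\theta_0=\theta_0$. For $n<N$, define the $\mathcal F_n$-measurable vectors
$$\tilde T_n=T_n(\tilde\theta_0,\dots,\tilde\theta_n),\qquad D_n=\tilde T_n-\big(Z_n-hF(X_n)\big)=\tilde T_n-X_n+hM_n,$$
and let
$$\tilde\theta_{n+1}=\tilde T_n-\alpha_nD_n+\sqrt{2\delta}\,\xi_n\quad(n\le N-2),\qquad\tilde\theta_N=X_N.$$
Write $E_n=\mathbb E|D_n|^2$. Lemma 4.1 with $(x,w)=(X_n,w_n)$ and Lemma 4.4 give
$$E_n\le e^{-\tau}\,\mathbb E|\tilde\theta_n-Z_n|^2+C\delta\mathcal E.$$
For $n\le N-2$, (4.2) gives $\tilde\theta_{n+1}-Z_{n+1}=(1-\alpha_n)D_n-\chi_n$, and these two terms are orthogonal in $L^2$. Also $\mathbb E|\theta_0-Z_0|^2\le2W^2+4N\delta^2V$. With Lemma 4.3 we obtain
$$E_0\le2e^{-\tau}W^2+CN\delta\mathcal E,\qquad E_{n+1}\le e^{-\tau}(1-\alpha_n)^2E_n+C\delta\mathcal E.\tag{A.4}$$

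*Step 2: the entropy cost.* The paths $\tilde\theta$ and $\theta$ have the same initial law, and $\tilde\theta_N\sim\hat\pi$. Apply data processing and the chain rule for KL. By convexity, conditioning on $\mathcal F_n$ instead of $\tilde\theta_0,\dots,\tilde\theta_n$ can only increase each term. Thus
$$\mathrm{KL}(\hat\pi\|\mu_N)\le\sum_{n=0}^{N-1}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde\theta_{n+1}\mid\mathcal F_n)\,\big\|\,\mathcal N(\tilde T_n,2\delta I)\big).$$
For $n\le N-2$, the summand equals $\alpha_n^2E_n/(4\delta)$.

For $n=N-1$, write $\tilde T_n=X_n-hb$ with $b=M_n-D_n/h$. The two laws are then the mixtures of $\hat\pi_y$ and of $\mathcal N(y-hb,\delta I)$ over $y\sim\mathcal N(X_n,\delta I)$. By joint convexity and (2.2), the summand is at most
$$\frac{h^2}{2\delta}\mathbb E|F(X_N)-b|^2=\frac{h^2\,\mathbb E|M_N-M_{N-1}|^2+E_{N-1}}{2\delta}\le\delta V+\frac{E_{N-1}}{2\delta}.$$
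Therefore
$$\mathrm{KL}(\hat\pi\|\mu_N)\le C\mathcal E+\frac1{2\delta}\sum_{n=0}^{N-1}\alpha_n^2E_n.\tag{A.5}$$

*Step 3: summation.* For $n\le N-2$ we have $s_n-1=e^\tau s_{n+1}$, and so
$$\alpha_n^2+\frac{e^{-\tau}(1-\alpha_n)^2}{s_{n+1}}=\frac1{s_n}.$$
Together with (A.4), this gives $\alpha_n^2E_n\le E_n/s_n-E_{n+1}/s_{n+1}+C\delta\mathcal E/s_{n+1}$. Summing, and adding the term $n=N-1$,
$$\sum_{n=0}^{N-1}\alpha_n^2E_n\le\frac{E_0}{s_0}+C\delta\mathcal E\sum_{n=0}^{N-1}\frac1{s_n}.$$
The arithmetic–geometric mean inequality gives $s_{N-i}\ge i\,e^{\tau(i-1)/2}$. Hence
$$\frac{E_0}{s_0}\le\frac{2e^{-\tau N/2}W^2}N+C\delta\mathcal E,\qquad\sum_n\frac1{s_n}\le\sum_{i=1}^N\frac{e^{-\tau(i-1)/2}}i.$$
The last sum is at most $1+\log N$. If $\tau>0$, it is also at most $1-\log(1-e^{-\tau/2})\le1+\log(1+2/\tau)$. So it is at most $\ell$, and (A.5) yields (4.3).

*Step 4: total variation.* Let $\Psi(t)=\log\int e^{-tU}$. Lemma 2.2(b), applied to the density proportional to $e^{-tU}$, gives $\Psi''(t)\le d/t^2$. Thus
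$$\mathrm{KL}(\pi\|\hat\pi)=\Psi(c)-\Psi(1)-(c-1)\Psi'(1)\le2d(1-c)^2.$$
Pinsker's inequality and the triangle inequality give (4.4).

*Step 5: Wasserstein distance.* Drive the unshifted algorithm with the variables $\xi_n$ of Lemma 4.4. The computation of Step 1 with $\alpha_n=0$ gives, for all $n<N$,
$$\mathbb E|\theta_{n+1}-Z_{n+1}|^2\le e^{-\tau}\,\mathbb E|\theta_n-Z_n|^2+C\delta\mathcal E.$$
Since $Z_N\sim\hat\pi$ and $0<\tau\le1$,
$$W_2^2(\mu_N,\hat\pi)\le e^{-\tau N}(2W^2+CN\delta\mathcal E)+C\delta\mathcal E/\tau.$$
Using $Ne^{-\tau N}\le1/\tau$, we obtain (4.5). ∎

### A.5. Theorem 5.1

The target is $\pi=p^{\otimes d}$, where $p(s)=\mathcal Z^{-1}e^{-s^2/2-|s|}$ and $1\le\mathcal Z\le2$. Put $l=\log(1/\delta)$ and $k^2=8l/\delta$. We use the test function
$$\phi(s)=\cos(ks)\,e^{-s^2/(4\delta)}.$$
For $\xi\sim\mathcal N(0,1)$ and every $z\in\mathbb R$, a Gaussian integral gives
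$$\big|\mathbb E\phi(z+\sqrt{2\delta}\,\xi)\big|=2^{-1/2}e^{-z^2/(8\delta)}\,|\cos(kz/2)|\,e^{-k^2\delta/2}\le\delta^4.\tag{A.6}$$

Let $\zeta\sim\mathcal N(0,1+\frac1{2\delta})$. The Fourier transform of $e^{-|s|}$ and Jensen's inequality give
$$a:=\mathbb E_p\phi=\frac2{\mathcal Z}\,\mathbb E\frac1{1+(k+\zeta)^2}\ge\frac1{2+\frac1{2\delta}+k^2}\ge\frac\delta{9l}.$$
In particular, $\delta^4\le a/100$. We also have $\mathbb E_p\phi^2\le\sqrt{2\pi\delta}\le3\sqrt\delta$.

Under $\mu$, the coordinates are independent given the draw from $\mu'$, and (A.6) applies to each of them.

*KL divergence.* For $0<t\le\frac12$, we have $\mathbb E_\mu\prod_j(1+t\phi(x_j))\le(1+t\delta^4)^d$. Apply the Donsker–Varadhan inequality to the logarithm of this product. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,
$$\mathrm{KL}(\pi\|\mu)\ge d\big(ta-3t^2\sqrt\delta-t\delta^4\big)\ge d\Big(\frac{t\delta}{10l}-3t^2\sqrt\delta\Big).$$
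The choice $t=\sqrt\delta/(60l)$ gives the first claim.

*Total variation.* Let $t=\min\{1,(6d\sqrt\delta)^{-1/2},(2da)^{-1}\}$, and consider the function of modulus one
$$\Theta(x)=\prod_{j=1}^d\Big(\sqrt{1-t^2\phi(x_j)^2}+\mathrm i\,t\phi(x_j)\Big).$$
Under $\mu$, the conditional mean of each factor has modulus at most $1$ and lies within $t\delta^4$ of its real part. Hence $|\mathbb E_\mu\operatorname{Im}\Theta|\le dt\delta^4\le dta/100$.

Under $\pi$, each factor has mean $z_0=b+\mathrm i\,ta$, where $|z_0|\le1$ and $b\ge1-3t^2\sqrt\delta\ge1-\frac1{2d}$. So $|z_0|^d\ge\frac12$, and the argument $\vartheta$ of $z_0$ satisfies $ta\le\vartheta\le2ta\le1/d$. Therefore
$$\mathbb E_\pi\operatorname{Im}\Theta=|z_0|^d\sin(d\vartheta)\ge\tfrac12\sin(1)\,dta\ge0.42\,dta.$$
It follows that $2\|\mu-\pi\|_{\rm TV}\ge0.4\,dta$. Substituting the value of $t$ and $a\ge\delta/(9l)$ gives the second claim. ∎
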